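\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{rtheorem}{Theorem~\ref{Thm:Main} (Informal)}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inp}[2]{\langle#1,#2\rangle}
\newcommand{\mut}{\widetilde{\mu}}
\newcommand{\nut}{\widetilde{\nu}}
\newcounter{algo}
\newcommand{\algobox}[3]{\par\medskip\refstepcounter{algo}\label{#1}\noindent
  \fbox{\begin{minipage}{0.97\textwidth}\textbf{Algorithm \thealgo.} #2
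  \begin{enumerate}[leftmargin=*,itemsep=1pt]#3\end{enumerate}\end{minipage}}\par\medskip}

\title{A Short Proof of Near-Optimal \\ Quantum Multivariate Mean Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cornelissen, Hamoudi and Jerbi proved that $\widetilde O(n)$ quantum queries suffice to estimate the mean of a $d$-dimensional random variable, with unknown covariance matrix $\Sigma$, to within $\sqrt{\Tr(\Sigma)}\log(d/\delta)/n$ in every coordinate with probability $1-\delta$. We give a short proof of this theorem with $O(n)$ queries. Its core is a quantum walk on a cycle that turns the mean of an unbounded random variable into a phase, and that is analyzed by writing down one vector. The only quantum result we quote is Grover search with unknown success probability. We use no Fourier transform, spectral analysis, singular value transformation or dyadic slicing of the input. The same proof removes the factor $\log d$ from the Euclidean error, which then matches the known lower bound up to a constant when $\delta$ is constant.
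\end{abstract}

\section{Introduction}

A Monte Carlo computation approximates the mean $\mu$ of a random variable $X\in\R^d$ by running the process that generates $X$ many times. If $X$ has covariance matrix $\Sigma$, then $n$ classical runs give a Euclidean error of order $\sqrt{\Tr(\Sigma)/n}$, even when the distribution is heavy-tailed~\cite{LM19}.

A quantum computer that runs the process coherently can do better. In one dimension, a line of work starting from amplitude estimation~\cite{BHMT02,Hei02,Mon15,Ham21,KO23} brought the error down to the standard deviation divided by $n$. Cornelissen, Hamoudi and Jerbi~\cite{CHJ22} settled the multivariate case up to logarithmic factors: for $n>d$, the best possible Euclidean error is about $\sqrt{d\Tr(\Sigma)}/n$. Their estimator combines several layers of quantum subroutines, and so does its later improvement by Tang~\cite{Tan25}. The purpose of this paper is to show that an elementary argument is enough.

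\subsection{Contributions}

We work in the binary oracle model of~\cite{CHJ22}, and the estimator is told nothing about $\mu$ or $\Sigma$.

\begin{rtheorem}
With $O(n)$ queries and success probability $1-\delta$, a quantum estimator can achieve either of the error bounds
\[
\norm{\mut-\mu}_\infty\le\frac{\sqrt{\Tr(\Sigma)}\,\log(d/\delta)}{n}
\qquad\text{and}\qquad
\norm{\mut-\mu}_2\le\frac{\sqrt{d\Tr(\Sigma)}\,\log(1/\delta)}{n}.
\]
\end{rtheorem}

The first bound is the main theorem of~\cite[Theorem~3.4]{CHJ22}, with the query count $O(n)$ of~\cite{Tan25} in place of $\widetilde O(n)$. The second bound appears in both of those papers with $\log(d/\delta)$ in place of $\log(1/\delta)$, and we are not aware of an earlier statement without this loss. For constant $\delta$ and $n>d$, it meets the lower bound of~\cite[Section~3.3]{CHJ22} up to a constant factor.

\subsection{Proof overview}

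\paragraph*{Mean-to-phase conversion.}
Let $\ket\psi$ be the superposition over the probability space, and let $y$ be a real random variable with mean $a$. We let a packet in state $\ket\psi$ travel around a cycle. On $m$ consecutive sites of the cycle, the outcome $\omega$ receives the phase $\frac{1+iy(\omega)}{1-iy(\omega)}$. After each step the component along $\ket\psi$ moves on, while the orthogonal component stays in place and changes sign. In the steady state, each of the $m$ sites multiplies the passing amplitude by \emph{exactly} $\frac{1+ia}{1-ia}$, whatever the distribution of $y$, and holds a vector of squared norm at most $1+\Var y$. A packet much longer than $m(1+\Var y)$ therefore acquires the phase $e^{2im\arctan a}$, up to a small error (Lemma~\ref{Lem:Walk}).

\paragraph*{Known-variance estimator.}
We apply this walk to the projection of the input on a direction $u$ held in superposition. The error in Lemma~\ref{Lem:Walk} involves only second moments, so it can be averaged over $u$ without any tail bound. Each coordinate of $u$ is a sum of signs stored in separate qubits. The resulting phase rotates these qubits independently, and single-qubit measurements reveal the mean (Proposition~\ref{Prop:Known}).

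\paragraph*{Near-optimal estimator.}
It remains to find the scale of the input. We divide the distance from $X$ to one of its samples by the square root of a random integer, and run maximum finding on the quotient. The one number returned gives both a truncation radius and a variance bound (Lemma~\ref{Lem:Trunc}). A median then boosts the success probability.

\subsection{Related work}

Putting directional means into phases, in superposition over the direction, is the strategy of~\cite{CHJ22}, which builds on quantum gradient estimation~\cite{Jor05,GAW19}. There the phase is produced only for bounded inputs, by amplitude amplification and oracle conversion. A general input is then cut into logarithmically many slices along its quantiles.

The phase $\frac{1+iy}{1-iy}$, and its action on the vector $(1-iy)\ket\psi$, come from the univariate estimator of Kothari and O'Donnell~\cite{KO23}. They alternate it with a reflection about $\ket\psi$ and study the eigenphases of the product, which are only approximately determined by the mean. Tang~\cite{Tan25} extends this approach to vectors through a further spectral analysis, multidimensional phase estimation and quantile estimation. The simpler of the two estimators in~\cite{Tan25} loses a factor $d^{1/4}$, and a more elaborate one reaches $O(n)$ queries.

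In the language of Belovs, Jeffery and Yolcu~\cite{BJY24}, our main observation is that the operator of~\cite{KO23} is a \emph{transducer} whose action depends on the mean alone and whose catalyst has squared norm at most the variance. The proof of Lemma~\ref{Lem:Walk} is their method of composing and implementing transducers (see also~\cite{BY23}), written out in full for this case. Chen, Gao, Wang and Zhou~\cite{CGWZ26} chain Cayley transforms in a similar way to simulate block-encoded Hamiltonians. Other transducers for amplitude and mean estimation are given in~\cite{DLR26,CAG26}.

The remaining ingredients are adapted from known ones. The readout is Ramsey interferometry~\cite{Ram50}. The loop in Algorithm~\ref{Alg:Trunc} is D\"urr--H\o yer maximum finding~\cite{DH96}, as extended to general distributions in~\cite{vAGGdW20} and used for quantiles in~\cite{Ham21}; we include its analysis. Dividing by a uniform variable is the device behind priority and precision sampling~\cite{DLT07,AKO11}. Centering at a single sample is done in~\cite{Mon15}. The coordinate-wise median is also known to work in Euclidean norm, see for instance~\cite{BRSS25}.

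\section{Preliminaries}

\subsection{Notations}

Throughout, $X:\Omega\to\R^d$ is a random variable on a finite probability space $(\Omega,\PP)$, with mean $\mu$ and covariance matrix $\Sigma$. We put $\sigma^2=\Tr(\Sigma)=\E\norm{X-\mu}^2$. Here $\norm{\cdot}$ is the Euclidean norm, or the spectral norm for a matrix. For a nonempty set $J\subseteq[d]$ we write $\norm{x}_J=(\sum_{j\in J}x_j^2)^{1/2}$. We read $\log x$ as $\max\{1,\log_2x\}$. All constants hidden in $O(\cdot)$ are universal.

\subsection{Input model}

\begin{definition}[\textsc{Queries}, \cite{CHJ22}]
The input is given by a quantum experiment $U_\PP$ and a binary oracle $\mathcal B_X$, which are unitaries satisfying
\[
U_\PP\ket0=\ket\psi:=\sum_{\omega\in\Omega}\sqrt{\PP(\omega)}\,\ket\omega,
\qquad
\mathcal B_X\ket\omega\ket{\vec0}=\ket\omega\ket{X(\omega)}.
\]
A \emph{query} is one application of $U_\PP$, $\mathcal B_X$ or their inverses. Operations that do not depend on the input are free.
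\end{definition}

Let $\Pi=\ket\psi\bra\psi$. Each of the following takes two queries:
\begin{itemize}[itemsep=0pt]
\item drawing a classical sample of $X$;
\item applying a phase that is a known function of $X(\omega)$ and of other registers (compute $X(\omega)$, apply the phase, uncompute);
\item applying $A\otimes\Pi+A'\otimes(I-\Pi)$ for known unitaries $A,A'$ (conjugate by $U_\PP$).
\end{itemize}
We identify a function $f:\Omega\to\mathbb C$ with the diagonal operator $\ket\omega\mapsto f(\omega)\ket\omega$. Thus $\bra\psi f\ket\psi=\E f$ and $\norm{f\ket\psi}^2=\E|f|^2$.

\subsection{Algorithmic tools}

A \emph{trial} of odd length $\ell$ for an event $A\subseteq\Omega$ applies $(\ell-1)/2$ Grover iterations to $\ket\psi$, measures $\omega$, and tests whether $\omega\in A$. It costs $O(\ell)$ queries if $A$ is determined by $X$.

\begin{proposition}[\textsc{Quantum search}, \cite{BBHT98}, {\cite[Section~2]{BHMT02}}]
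\label{Prop:Search}
Let $\PP(A)=\sin^2\alpha$. A trial of length $\ell$ returns each $\omega\in A$ with probability $\PP(\omega)\sin^2(\ell\alpha)/\sin^2\alpha\le\ell^2\,\PP(\omega)$, read as $0$ if $\PP(A)=0$. There is an algorithm $\mathsf{QSearch}$, not depending on $\PP(A)$, that runs trials of random lengths until one returns an element of $A$. If $\PP(A)>0$, its output has law $\PP(\,\cdot\mid A)$ and the expected total length of its trials is at most $c/\sqrt{\PP(A)}$, for a universal constant $c\ge1$.
\end{proposition}

The next result serves only for the case $n\le d$ of Theorem~\ref{Thm:Euclid}, where the estimator is classical, as it is in~\cite{CHJ22}.

\begin{proposition}[\textsc{Sub-Gaussian estimator}, \cite{LM19}]
\label{Prop:Classical}
For $\delta\in(0,1)$ and $n\ge\log(1/\delta)$, one can compute from $O(n)$ classical samples a vector $\mut$ with $\norm{\mut-\mu}\le\sqrt{\Tr(\Sigma)/n}+\sqrt{\norm\Sigma\log(1/\delta)/n}$ with probability at least $1-\delta$.
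\end{proposition}

\section{Mean estimation with binary oracles}

\subsection{Known-variance multivariate estimator}

Fix integers $m,K\ge1$ and a clock register with basis $\ket t$, where $t\in\{0,\dots,m+K-1\}$ is taken modulo $m+K$. Let $S\ket t=\ket{t+1}$, and let $P$ project onto the clock values $t<m$. For a real random variable $y$, define a unitary and a unit vector by
\[
W_y=\bigl(S\otimes\Pi-I\otimes(I-\Pi)\bigr)\Bigl(P\otimes\frac{1+iy}{1-iy}+(I-P)\otimes I\Bigr),
\qquad
\ket\phi=\frac1{\sqrt K}\sum_{t=m}^{m+K-1}\ket t\ket\psi .
\]
If $y$ is a known function of $X$ and of a control register, then $W_y$ takes four queries.

\begin{lemma}[\textsc{Mean-to-phase conversion}]
\label{Lem:Walk}
Every real random variable $y$ with mean $a$ satisfies
\[
\bigl\|W_y^K\ket\phi-e^{2ima}\ket\phi\bigr\|^2\le\frac{8m}{K}\,(1+\Var y)+2ma^2 .
\]
\end{lemma}

\begin{proof}
Put $z=\frac{1+ia}{1-ia}=e^{2i\arctan a}$ and $\ket w=\frac{-i(y-a)}{1-ia}\ket\psi$. The vector $\ket w$ is orthogonal to $\ket\psi$, and its squared norm is at most $\Var y$. Since $\ket\psi+\ket w=\frac{1-iy}{1-ia}\ket\psi$ and $z\ket\psi-\ket w=\frac{1+iy}{1-ia}\ket\psi$, the phase $\frac{1+iy}{1-iy}$ maps the first of these two vectors to the second. Hence
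\begin{align*}
W_y\ket t(\ket\psi+\ket w)&=z\ket{t+1}\ket\psi+\ket t\ket w &&\text{for } 0\le t<m,\\
W_y\ket t\ket\psi&=\ket{t+1}\ket\psi &&\text{for } m\le t<m+K.
\end{align*}
For $0\le k\le K$, consider the unnormalized vectors
\[
\ket v=\sum_{t=0}^{m-1}z^t\ket t(\ket\psi+\ket w),
\qquad
\ket{\phi_k}=\Bigl(z^m\sum_{t=m}^{m+k-1}\ket t+\sum_{t=m+k}^{m+K-1}\ket t\Bigr)\ket\psi ,
\]
and let $\ket e=(z^m\ket m-\ket0)\ket\psi$. The two rules give $W_y\ket v=\ket v+\ket e$, and $W_y\ket{\phi_k}=\ket{\phi_{k+1}}-\ket e$ for $k<K$. Adding these and iterating, we get $W_y^K(\ket{\phi_0}+\ket v)=\ket{\phi_K}+\ket v$. Now $\ket{\phi_0}=\sqrt K\ket\phi$ and $\ket{\phi_K}=z^m\sqrt K\ket\phi$, so
\[
\bigl\|W_y^K\ket\phi-z^m\ket\phi\bigr\|^2=\frac1K\bigl\|\ket v-W_y^K\ket v\bigr\|^2\le\frac4K\norm{\ket v}^2\le\frac{4m}K(1+\Var y).
\]
Finally, the inequalities $|e^{ix}-1|^2\le2|x|$ and $|a-\arctan a|\le a^2/4$ give $|z^m-e^{2ima}|^2\le ma^2$. The lemma follows from $\norm{p+q}^2\le2\norm p^2+2\norm q^2$.
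\end{proof}

The estimator below takes a random variable $Y\in\R^d$ that is a known function of $X$, a real $\tau\ge0$ and an integer $m\ge1$.

\algobox{Alg:Known}{Known-variance estimator, $\mathsf{QKnown}(Y,\tau,m)$.}{
\item Set $K=7200m$, and let $\eta$ be the average of $K$ classical samples of $Y$. If $\tau=0$, output $\eta$ and stop.
\item Prepare $\ket\phi$ and a $d\times m$ array of qubits, each in state $(\ket0+\ket1)/\sqrt2$. To a basis state $\xi\in\{0,1\}^{d\times m}$ of the array, associate $u\in\R^d$ with $u_j=\frac1{\sqrt m}\sum_{k=1}^m(2\xi_{jk}-1)$.
\item Controlled on $\xi$, apply $W_{y_u}^K$ to $\ket\phi$, where $y_u=\inp u{Y-\eta}/\tau$.
\item Measure each qubit of the array in the basis $(\ket0\pm i\ket1)/\sqrt2$, recording $\pm1$. Let $r_j$ be the average outcome in row $j$.
\item Output the vector $\nut$ with $\nut_j=\eta_j+\frac{\tau}{4\sqrt m}\arcsin r_j$.
}

\begin{proposition}[\textsc{Known-variance estimator}]
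\label{Prop:Known}
Algorithm~\ref{Alg:Known} uses $O(m)$ queries. If $Y$ has mean $\nu$ and $\E\norm{Y-\nu}^2\le\tau^2$, then for each $J\subseteq[d]$ we have $\norm{\nut-\nu}_J\le5\tau\sqrt{|J|}/m$ with probability at least $9/10$.
\end{proposition}

\begin{proof}
The query count is $O(K)$, and the case $\tau=0$ is immediate. Let $b=(\nu-\eta)/\tau$, so that $\E_\eta\norm b^2\le1/K$. For uniform $\xi$, the coordinates of $u$ are independent with mean $0$ and variance $1$. Thus $\E_u\inp ux^2=\norm x^2$ for all $x$. In particular $\E_u\Var y_u\le1$, and the mean $\inp ub$ of $y_u$ has average square $\norm b^2$.

Let $\Delta$ be the distance between the state after step~3 and the ideal state
\[
2^{-dm/2}\sum_\xi e^{2im\inp ub}\ket\xi\ket\phi .
\]
Averaging Lemma~\ref{Lem:Walk} over $\xi$ and $\eta$ gives $\E_\eta\Delta^2\le18m/K=1/400$. The trace distance between two unit vectors is at most their Euclidean distance. Substituting the ideal state therefore changes the probability of any event by at most $\E_\eta\Delta\le1/20$.

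Put $\theta=4\sqrt m\,b$. Up to a global phase, the ideal state is a product in which every qubit of row $j$ equals $(\ket0+e^{i\theta_j}\ket1)/\sqrt2$. Given $\eta$, the $m$ outcomes in that row are independent with mean $\sin\theta_j$, so $\E(r_j-\sin\theta_j)^2\le1/m$.

By Markov's inequality, $\norm\theta\le1/2$ except with probability $64m/K<1/100$. Fix such an $\eta$ and write $x=\arcsin r_j$. Then $|x\pm\theta_j|/2\le\pi/3$, so
\[
|r_j-\sin\theta_j|=2\cos\frac{x+\theta_j}2\,\Bigl|\sin\frac{x-\theta_j}2\Bigr|\ge\frac{|x-\theta_j|}4=\frac{\sqrt m}\tau\,|\nut_j-\nu_j| .
\]
It follows that $\E\norm{\nut-\nu}_J^2\le|J|\tau^2/m^2$. By Markov's inequality again, the claimed bound fails with probability at most $1/25$. The three losses add up to $1/20+1/100+1/25=1/10$.
\end{proof}

\subsection{Near-optimal multivariate estimator}

We now reduce the general case to Proposition~\ref{Prop:Known}. Let $C=350c$, with $c$ as in Proposition~\ref{Prop:Search}. The search below runs on the space $\Omega\times[m^2]$, whose superposition is prepared with one query.

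\algobox{Alg:Trunc}{Truncation, $\mathsf{QTrunc}(X,m)$.}{
\item Draw a classical sample $x_0$ of $X$. Define $R=\norm{X-x_0}$ and $Z=R/\sqrt V$, where $V$ is uniform on $[m^2]$ and independent of $X$.
\item Set $s=0$. Repeatedly call $\mathsf{QSearch}$ on the event $\{Z>s\}$ and replace $s$ with the value of $Z$ found. Halt as soon as the next trial would bring the total length of all trials above $Cm$.
\item Output $x_0$ and $s$. They define the random variable $Y=(X-x_0)\,\mathbf 1_{R\le ms}$.
}

\begin{lemma}[\textsc{Truncation}]
\label{Lem:Trunc}
Algorithm~\ref{Alg:Trunc} uses $O(m)$ queries. With probability at least $47/50$, its output satisfies
\[
s\le10C\sigma,\qquad\E\norm Y^2\le2s^2,\qquad\norm{x_0+\E Y-\mu}\le10\sigma/m .
\]
\end{lemma}

\begin{proof}
The query count is enforced in step~2. If $\sigma=0$ then $x_0=\mu$ and $s=0$, so assume $\sigma>0$. Given $x_0$, put $\rho^2=\E R^2$ and $q(\lambda)=\Pr[Z>\lambda]$. For $\lambda>0$, the quantity $m^2q(\lambda)$ is the expected number of integers in $[m^2]$ that are smaller than $R^2/\lambda^2$. Hence
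\begin{equation}
\label{Eq:Count}
\frac{\E[R^2\,\mathbf 1_{R\le m\lambda}]}{\lambda^2}-1\;\le\;m^2q(\lambda)\;\le\;\frac{\rho^2}{\lambda^2}.
\end{equation}
We show that each of three events fails with probability at most $1/50$.

\emph{(a) $\rho\le10\sigma$.} This is Markov's inequality, as $\E_{x_0}\rho^2=2\sigma^2$.

\emph{(b) $s\le10C\sigma$.} Whatever the past, a trial of length $\ell$ raises $s$ above $\lambda$ with probability at most $\ell^2q(\lambda)$. The lengths sum to at most $Cm$, so their squares sum to at most $C^2m^2$. By a union bound and~\eqref{Eq:Count}, $\Pr[s>\lambda\mid x_0]\le C^2\rho^2/\lambda^2$. Take $\lambda=10C\sigma$ and average over $x_0$.

\emph{(c) $q(s)\le1/m^2$.} Run the loop without its halting rule, and let $T$ be the total length of the calls that start with $q(s)>1/m^2$. Since $q(s)$ never increases, it suffices that $T\le Cm$. With probability at least $1/2$, a call returns a value no smaller than the median of $Z$ given $Z>s$, and then $q(s)$ drops by a factor of at least $2$. So for each $k\ge0$, the expected number of calls that start with $2^k<m^2q(s)\le2^{k+1}$ is at most $2$. Each of them has expected length at most $cm2^{-k/2}$. Summing over $k$ gives $\E T\le7cm=Cm/50$, and Markov's inequality applies.

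Suppose that (a), (b) and (c) hold. If $s>0$, then~\eqref{Eq:Count} and (c) give $\E\norm Y^2\le2s^2$; if $s=0$, then $Y=0$. Moreover $R>ms$ implies $Z>s$. By the Cauchy--Schwarz inequality,
\[
\norm{x_0+\E Y-\mu}\le\E[R\,\mathbf 1_{R>ms}]\le\rho\sqrt{q(s)}\le10\sigma/m.\qedhere
\]
\end{proof}

\algobox{Alg:Main}{Multivariate estimator, $\mathsf{QMean}(X,n,\delta)$.}{
\item Set $N=2\lceil9\log(1/\delta)\rceil+1$ and $m=\lceil200Cn/\log(1/\delta)\rceil$.
\item For $k=1,\dots,N$: obtain $x_0,s,Y$ from $\mathsf{QTrunc}(X,m)$, and set $\mut^{(k)}=x_0+\mathsf{QKnown}(Y,\sqrt2\,s,m)$.
\item Output the vector $\mut$ whose $j$-th entry is the median of $\mut^{(1)}_j,\dots,\mut^{(N)}_j$.
}

\begin{theorem}[\textsc{Near-optimal multivariate estimator}]
\label{Thm:Main}
Let $X$ be any $d$-dimensional random variable, with mean $\mu$ and covariance matrix $\Sigma$, and let $\delta\in(0,1)$.
\begin{enumerate}[label=(\roman*)]
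\item If $n\ge\log(d/\delta)$, then with probability at least $1-\delta$ the output of $\mathsf{QMean}(X,n,\delta/d)$ satisfies
\[\norm{\mut-\mu}_\infty\le\frac{\sqrt{\Tr(\Sigma)}\,\log(d/\delta)}n.\]
\item If $n\ge\log(1/\delta)$, then with probability at least $1-\delta$ the output of $\mathsf{QMean}(X,n,\delta)$ satisfies
\[\norm{\mut-\mu}_2\le\frac{\sqrt{d\Tr(\Sigma)}\,\log(1/\delta)}n.\]
\end{enumerate}
In both cases the estimator makes $O(n)$ queries in the worst case.
\end{theorem}

\begin{proof}
Consider $\mathsf{QMean}(X,n,\delta)$ with $n\ge\log(1/\delta)$. It makes $O(Nm)=O(n)$ queries. We claim that for each nonempty $J\subseteq[d]$,
\begin{equation}
\label{Eq:J}
\Pr\Bigl[\norm{\mut-\mu}_J>\sigma\sqrt{|J|}\,\log(1/\delta)/n\Bigr]\le\delta .
\end{equation}
Part (ii) is the case $J=[d]$. Part (i) follows by using $\delta/d$ in place of $\delta$ and taking a union bound over the $d$ singletons.

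Call round $k$ \emph{good} if $\norm{\mut^{(k)}-\mu}_J\le\varepsilon:=81C\sigma\sqrt{|J|}/m$. When the conclusions of Lemma~\ref{Lem:Trunc} and Proposition~\ref{Prop:Known} both hold, the error of the round is at most $10\sigma/m+50\sqrt2\,C\sigma\sqrt{|J|}/m\le\varepsilon$. So each round is bad with probability at most $3/50+1/10<1/6$, independently of the others. By Hoeffding's inequality, at most $N/3$ rounds are bad, except with probability $e^{-N/18}\le\delta$.

Assume this is the case. For each $j$, at least $N/2$ rounds satisfy $|\mut^{(k)}_j-\mu_j|\ge|\mut_j-\mu_j|$, and at least $N/6$ of these are good. Summing the squares over $j\in J$ gives
\[
\frac N6\,\norm{\mut-\mu}_J^2\le\sum_{k\text{ good}}\norm{\mut^{(k)}-\mu}_J^2\le N\varepsilon^2 .
\]
Thus $\norm{\mut-\mu}_J\le\sqrt6\,\varepsilon\le200C\sigma\sqrt{|J|}/m$, which proves~\eqref{Eq:J}.
\end{proof}

We also recover the Euclidean form of the result~\cite[Theorem~3.5]{CHJ22}, with a smaller logarithm in the second case.

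\begin{theorem}[\textsc{Estimator in Euclidean norm}]
\label{Thm:Euclid}
For $\delta\in(0,1)$ and $n\ge\log(1/\delta)$, there is an estimator making $O(n)$ queries whose output satisfies, with probability at least $1-\delta$,
\[
\norm{\mut-\mu}_2\le
\begin{cases}
\sqrt{\Tr(\Sigma)/n}+\sqrt{\norm\Sigma\log(1/\delta)/n}&\text{if }n\le d,\\[1mm]
\sqrt{d\Tr(\Sigma)}\,\log(1/\delta)/n&\text{if }n>d.
\end{cases}
\]
\end{theorem}

\begin{proof}
The first case is Proposition~\ref{Prop:Classical}, and the second is Theorem~\ref{Thm:Main}(ii).
\end{proof}

\section{Discussion}

We have reproved the upper bound of~\cite{CHJ22} for binary oracles. The lower bounds and the phase oracle results of that paper are separate statements, which we have not revisited.

The estimator is also efficient outside its queries. Once $u$ is stored, a step of the walk needs an inner product in $\R^d$, an arctangent and a controlled increment. This amounts to $O(nd)$ arithmetic operations overall, leaving numerical precision aside. The price of the elementary readout is space: it uses $dm$ qubits, whereas a Fourier readout uses $O(d\log m)$. We have not tried to optimize the constants, and we do not know whether the dependence on $\delta$ in Theorem~\ref{Thm:Main}(ii) is optimal when $d$ is large.

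\begin{thebibliography}{vAGGdW20}
\small

\bibitem[AKO11]{AKO11} A.~Andoni, R.~Krauthgamer, K.~Onak. Streaming algorithms via precision sampling. \emph{FOCS}, 2011.

\bibitem[vAGGdW20]{vAGGdW20} J.~van Apeldoorn, A.~Gily\'en, S.~Gribling, R.~de Wolf. Quantum SDP-solvers: better upper and lower bounds. \emph{Quantum} 4:230, 2020.

\bibitem[BBHT98]{BBHT98} M.~Boyer, G.~Brassard, P.~H\o yer, A.~Tapp. Tight bounds on quantum searching. \emph{Fortschritte der Physik} 46, 1998.

\bibitem[BHMT02]{BHMT02} G.~Brassard, P.~H\o yer, M.~Mosca, A.~Tapp. Quantum amplitude amplification and estimation. \emph{Contemporary Mathematics} 305, 2002.

\bibitem[BJY24]{BJY24} A.~Belovs, S.~Jeffery, D.~Yolcu. Taming quantum time complexity. \emph{Quantum} 8:1444, 2024.

\bibitem[BRSS25]{BRSS25} B.~Bertolotti, M.~Russo, C.~Schwiegelshohn, S.~Shyam. Simple and optimal sublinear algorithms for mean estimation. \emph{NeurIPS}, 2025.

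\bibitem[BY23]{BY23} A.~Belovs, D.~Yolcu. One-way ticket to Las Vegas and the quantum adversary. arXiv:2301.02003, 2023.

\bibitem[CAG26]{CAG26} A.~Cornelissen, S.~Apers, S.~Gribling. Improved quantum volume estimation with transducers and amortized quantum walks. arXiv:2609.40217, 2026.

\bibitem[CGWZ26]{CGWZ26} B.~Chen, M.~Gao, X.~Wang, S.~Zhou. Time-dependent Hamiltonian simulation with optimal query complexity. arXiv:2608.06094, 2026.

\bibitem[CHJ22]{CHJ22} A.~Cornelissen, Y.~Hamoudi, S.~Jerbi. Near-optimal quantum algorithms for multivariate mean estimation. \emph{STOC}, 2022. arXiv:2111.09787.

\bibitem[DH96]{DH96} C.~D\"urr, P.~H\o yer. A quantum algorithm for finding the minimum. arXiv:quant-ph/9607014, 1996.

\bibitem[DLR26]{DLR26} B.~Dubus, J.~Ladeuze, J.~Roland. Optimal transducers using symmetries. arXiv:2610.02133, 2026.

\bibitem[DLT07]{DLT07} N.~Duffield, C.~Lund, M.~Thorup. Priority sampling for estimation of arbitrary subset sums. \emph{Journal of the ACM} 54(6), 2007.

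\bibitem[GAW19]{GAW19} A.~Gily\'en, S.~Arunachalam, N.~Wiebe. Optimizing quantum optimization algorithms via faster quantum gradient computation. \emph{SODA}, 2019.

\bibitem[Ham21]{Ham21} Y.~Hamoudi. Quantum sub-Gaussian mean estimator. \emph{ESA}, 2021.

\bibitem[Hei02]{Hei02} S.~Heinrich. Quantum summation with an application to integration. \emph{Journal of Complexity} 18(1), 2002.

\bibitem[Jor05]{Jor05} S.~P.~Jordan. Fast quantum algorithm for numerical gradient estimation. \emph{Physical Review Letters} 95:050501, 2005.

\bibitem[KO23]{KO23} R.~Kothari, R.~O'Donnell. Mean estimation when you have the source code; or, quantum Monte Carlo methods. \emph{SODA}, 2023. arXiv:2208.07544.

\bibitem[LM19]{LM19} G.~Lugosi, S.~Mendelson. Sub-Gaussian estimators of the mean of a random vector. \emph{Annals of Statistics} 47(2), 2019.

\bibitem[Mon15]{Mon15} A.~Montanaro. Quantum speedup of Monte Carlo methods. \emph{Proceedings of the Royal Society A} 471, 2015.

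\bibitem[Ram50]{Ram50} N.~F.~Ramsey. A molecular beam resonance method with separated oscillating fields. \emph{Physical Review} 78, 1950.

\bibitem[Tan25]{Tan25} L.~Tang. More-efficient quantum multivariate mean value estimator from generalized Grover operator. arXiv:2504.06940, 2025.

\end{thebibliography}

\end{document}
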